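# A short proof of the separation bound for coupled MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose the log target ratio in a Metropolis update is replaced, without correction, by an estimate formed from $m$ samples. Nicholls, Fox and Muir Watt 2012 [12] couple this naive chain to the exact penalty method, and find that the two return identical samples for a mean time of order at least $m$. We give a short proof with explicit constants. Conditioning on the acceptance threshold turns the probability of separation into a difference of two distribution functions, and a union bound finishes the argument. The $O(m^{-1/2})$ error in the assumed central limit theorem has to be understood in the mean. If it is only uniform the claim is false, and we show that the best exponent is then $3/4$. For antisymmetric estimators we also obtain order $m$ from two moments alone, using a penalty method with an adjusted variance.

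## 1. Introduction

In many applications of Markov chain Monte Carlo (MCMC) the ratio of target densities can be estimated but not computed. The simplest response is to use the estimate as if it were exact. This *naive algorithm*, which includes the MCWM algorithm studied by Andrieu and Roberts 2009 [3], does not in general preserve the target. Ceperley and Dewing 1999 [5] show that when the estimated log ratio is normal, subtracting half its variance restores detailed balance. This is the *penalty method*.

Nicholls, Fox and Muir Watt 2012 [12] run the two algorithms on common random numbers. Their main result is that the chains agree for order $m$ updates on average, although the estimation error at each update is of order $m^{-1/2}$. They obtain exactness of the penalty method from a theory of randomized acceptance probabilities, and expand a normal quantile transform to compare the two estimates. Kac's recurrence theorem then gives the mean time between separations, and a length-biasing argument for interval-stationary processes bounds the time to the first one.

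We prove the result for the same coupling in three displayed formulae, Eqns 2.1, 3.4 and 3.5. The proof uses none of these tools, and does not assume that separation is certain to occur. It also identifies the form of the central limit theorem (CLT) which is needed. The quantile expansion in [12] passes an error term through $\Phi^{-1}$, which is not Lipschitz, and a uniform bound on that error is not enough. Our hypothesis is equivalent to the $O(1/m)$ terms of that argument being $O(1/m)$ in the mean, which is how they are used there.

The closest later work we know treats general perturbations. Johndrow and Mattingly 2017 [9] bound decoupling times given a uniform bound on the distance between two kernels, and Ernst et al. 2019 [7] construct couplings which agree for as long as possible. Alquier et al. 2016 [1] compare noisy chains with the standard algorithm, and obtain errors of order $m^{-1/2}$ for the noisy exchange algorithm. Our ingredients are not new individually. Korattikara et al. 2014 [10], among others, treat the Metropolis decision as a comparison with a random threshold. The link between quantile coupling and the $L^1$ distance of distribution functions is classical (see Goldstein 2010 [8], Eqns 15 and 16).

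Section 2 sets out the algorithms. Section 3 states and proves the separation bound. Section 4 gives a variant which needs no CLT, and Section 5 checks the hypothesis for the estimators considered in [12]. A discussion and two appendices follow. The proof of the main result lies entirely in Sections 2.2 and 3.2.

## 2. Exact and approximate Metropolis algorithms

### 2.1. Standard MCMC and the naive algorithm

We largely keep the notation of [12]. The target has a positive density $\pi(\theta)$ on a state space $E$, and the proposal $Q(\theta,d\theta')$ has a symmetric density $q(\theta,\theta')$. Angle brackets $\langle\cdot\rangle$ denote an average over $\pi(d\theta)Q(\theta,d\theta')$. Write
$$
D=D(\theta,\theta')=\log\frac{\pi(\theta')}{\pi(\theta)},\qquad a(x)=\min\{1,e^x\}.
$$
The standard algorithm accepts $\theta'$ with probability $a(D)$. The naive algorithm accepts with probability $a(\hat D)$, where $\hat D=\hat D_{\theta,\theta'}$ is a fresh estimate with cdf $G_m(\cdot\,;\theta,\theta')$. We usually suppress the arguments $\theta,\theta'$.

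For an asymmetric proposal, replace $\pi(\theta)$ and $\pi(\theta')$ by $\pi(\theta)q(\theta,\theta')$ and $\pi(\theta')q(\theta',\theta)$ in $D$ and in the balance relations below. Nothing else changes.

### 2.2. The penalty method

Let $\sigma=\sigma(\theta,\theta')=\sigma(\theta',\theta)>0$ and $s=\sigma/\sqrt m$. In applications $\sigma^2$ is the asymptotic variance of $\sqrt m\,\hat D$. Let $Z$ be standard normal, with density $\phi$ and cdf $\Phi$. The penalty method accepts with probability $a(D+sZ-s^2/2)$.

This chain preserves $\pi$. Since $\phi(z)e^{sz-s^2/2}=\phi(z-s)$,
$$
\pi(\theta)\,\mathbb E\,a(D+sZ-s^2/2)=\int\min\{\pi(\theta)\phi(z),\ \pi(\theta')\phi(z-s)\}\,dz. \tag{2.1}
$$
The substitution $z\mapsto s-z$ shows that the right side is symmetric in $\theta$ and $\theta'$, which is detailed balance.

## 3. Separation times

### 3.1. The coupling and the bound

Let $G_m^{-1}(p)=\inf\{x:G_m(x)\ge p\}$.

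**Algorithm 1** (Coupling of Nicholls, Fox and Muir Watt 2012 [12]). Given $\Theta_t=\theta$:

1. Draw $\theta'\sim q(\theta,\cdot)$ and, independently, $U_t,V_t\sim U(0,1)$. Put $x_t=G_m^{-1}(U_t)$ and $y_t=D+s\Phi^{-1}(U_t)$.
2. The penalty method accepts if $\log V_t<y_t-s^2/2$. Put $\Theta_{t+1}=\theta'$ if it accepts and $\Theta_{t+1}=\theta$ if not.
3. The naive algorithm accepts if $\log V_t<x_t$. Put $B_t=1$ if the two decisions differ and $B_t=0$ if they agree.

When $G_m$ is continuous, $U_t=G_m(x_t)$ and this is Algorithm 7 of [12]. The separation time is $T=\min\{t\ge1:B_{t-1}=1\}$, and $\tau=\mathbb E\,T$. The samples $\Theta_0,\dots,\Theta_{T-1}$ are common to the naive and exact chains.

Let $R_m$ be the error in the CLT for $\hat D$, and measure its size by
$$
R_m(z)=G_m(D+sz)-\Phi(z),\qquad C_m=\sqrt m\int|R_m(z)|\,dz,\qquad K_m=\langle 2\sigma C_m+\sigma^2\rangle. \tag{3.1}
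$$
We say that *the CLT holds in the mean with error $O(m^{-1/2})$* if $K_m$ is bounded as $m\to\infty$. The estimator may be biased and need not be normal.

**Theorem.** *Let $\Theta_0\sim\pi$ and $\delta=\Pr(B_0=1)$. For any estimator and all $m,n\ge1$,*
$$
\delta\le\frac{K_m}{2m}, \tag{3.2}
$$
$$
\Pr(T\le n)\le n\delta,\qquad \tau\ge\frac1{2\delta}\ge\frac m{K_m}. \tag{3.3}
$$
*In particular, if the CLT holds in the mean with error $O(m^{-1/2})$, then $\tau$ is at least of order $m$.*

In the notation of [12], $\delta=\mathbb E|\alpha_P-\alpha_N|=1/\rho$. Thus Eqns 3.2 and 3.3 contain both conclusions reached there, $\mathbb E|\alpha_P-\alpha_N|=O(1/m)$ and $2\tau\ge\rho$.

### 3.2. Proof

Condition on $\theta$, $\theta'$ and the threshold $\log V_t=u$. The naive algorithm rejects exactly when $U_t\le G_m(u)$. The penalty method rejects exactly when $U_t\le H(u)$, where $H(u)=\Phi\big((u-D)/s+s/2\big)$. They therefore disagree with probability $|G_m(u)-H(u)|$.

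The threshold has density $e^u\le1$ on $u<0$. Substituting $u=D+sz$, the probability of disagreement given $\theta,\theta'$ is
$$
\delta(\theta,\theta')=\int_{-\infty}^0|G_m(u)-H(u)|\,e^u\,du\ \le\ s\int\Big(|R_m(z)|+\Phi(z+\tfrac s2)-\Phi(z)\Big)dz\ =\ \frac{\sigma C_m}{m}+\frac{\sigma^2}{2m}, \tag{3.4}
$$
since $\int(\Phi(z+c)-\Phi(z))\,dz=c$. Averaging over $\theta,\theta'$ gives Eqn 3.2.

By Eqn 2.1 every $\Theta_t$ has law $\pi$, so $\Pr(B_t=1)=\delta$ for all $t$. The union bound gives $\Pr(T\le n)\le n\delta$, and hence
$$
\tau=\sum_{n\ge0}\Pr(T>n)\ \ge\ \sum_{n\ge0}(1-n\delta)_+\ \ge\ \int_0^\infty(1-r\delta)_+\,dr=\frac1{2\delta}. \tag{3.5}
$$
This completes the proof. $\square$

### 3.3. The CLT condition

The hypothesis in Eqn 4.1 of [12] is $R_m=O(m^{-1/2})$, with the dependence on $z$, $\theta$ and $\theta'$ left unspecified. It is used to assert that $x_t-y_t=O(1/m)$. That remainder and the penalty $\sigma^2/2m$ are then averaged.

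Now $|x_t-y_t|$ is the length of the set of $u$ for which exactly one of $x_t\le u$ and $y_t\le u$ holds. By Fubini's theorem its mean given $\theta,\theta'$ is $s\int|R_m|$, so in equilibrium
$$
\mathbb E\Big(|x_t-y_t|+\frac{\sigma^2}{2m}\Big)=\frac{K_m}{2m}.
$$
Our condition therefore holds exactly when the terms averaged in [12] have mean $O(1/m)$.

It cannot be replaced by $\sup_z|R_m(z)|=O(m^{-1/2})$ together with $m\operatorname{var}\hat D\to\sigma^2$. Appendix A shows that under that reading the Theorem gives order $m^{3/4}$, and that no larger exponent is valid.

### 3.4. Other starts, other algorithms and bias

If $\Theta_0$ has density at most $\Lambda$ with respect to $\pi$, then $\Pr(B_t=1)\le\Lambda\delta$, and $\mathbb E\,T\ge1/(2\Lambda\delta)$. If $\int\delta(\theta,\theta')Q(\theta,d\theta')\le\delta^*$ for every $\theta$, then $\Pr(T>n)\ge(1-\delta^*)^n$, and $\mathbb E\,T\ge1/\delta^*$ from any start. The latter is the geometric comparison used in [9].

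The other rates in [12] follow in the same way. Since $\log V_t$ has density at most one, two rules which compare it with $x$ and $x'$ disagree with probability at most $\mathbb E|x-x'|$. Eqn 3.5 applies whenever one of the rules is exact.

For the naive and standard algorithms, $\mathbb E|x_t-D|\le\langle\sigma\rangle/\sqrt m+K_m/2m$, so bounded $K_m$ gives $\tau$ at least of order $\sqrt m$. The Penalty Estimate method replaces $\sigma^2$ in the penalty by an independent $\hat\sigma^2$ with $(m-1)\hat\sigma^2/\sigma^2\sim\chi^2_{m-1}$. Couple it to the penalty method using the same $y_t$. Then $|x-x'|=|\hat\sigma^2-\sigma^2|/2m$ and $\mathbb E|\hat\sigma^2-\sigma^2|\le\sigma^2\sqrt{2/(m-1)}$, so
$$
\tau\ge\frac{m\sqrt{m-1}}{\sqrt2\,\langle\sigma^2\rangle}.
$$

A bound on the long-run bias needs a mixing assumption, as in Mitrophanov 2005 [11] and Alquier et al. 2016 [1]. Let $P_N$ be the naive kernel and $\beta_k=\sup_{\theta,\theta'}\|P_N^k(\theta,\cdot)-P_N^k(\theta',\cdot)\|$, where $\|\cdot\|$ is total variation distance. One step of the coupling gives $\|\pi P_N-\pi\|\le\delta$, and so
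$$
\|\pi P_N^n-\pi\|\le\sum_{k<n}\|(\pi P_N-\pi)P_N^k\|\le\frac{K_m}{2m}\sum_{k<n}\beta_k .
$$
If $K_m$ and $\sum_k\beta_k$ are bounded in $m$, averages of bounded functions have bias $O(1/m)$ at every run length.

## 4. Separation times without a CLT

Call the estimator *antisymmetric* if $\hat D_{\theta',\theta}$ has the law of $-\hat D_{\theta,\theta'}$. This holds for MCWM and for subsampled log-likelihood ratios. It can always be arranged by tossing a fair coin to choose between $\hat D_{\theta,\theta'}$ and $-\hat D_{\theta',\theta}$. Let $b=\mathbb E\hat D-D$ and $v=\mathbb E(\hat D-D)^2<\infty$.

We show that *for an antisymmetric estimator, the naive chain started from $\pi$ can be coupled to an exact penalty method chain, with a suitably chosen variance, so that*
$$
\tau\ge\frac1{2\langle|b|+v\rangle}. \tag{4.1}
$$
This is at least of order $m$ when the averaged bias and mean squared error are $O(1/m)$. The variance and the coupling differ from those in Algorithm 1.

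Let $A(\theta,\theta')=\mathbb E\,a(\hat D_{\theta,\theta'})$ and
$$
A^*(\theta,\theta')=\min\{A(\theta,\theta'),\ e^DA(\theta',\theta)\}.
$$
This is the Metropolis correction of the naive kernel, which Billera and Diaconis 2001 [4] interpret as a nearest reversible kernel. The quantity $\pi(\theta)A^*(\theta,\theta')$ is symmetric, positive and at most $\min\{\pi(\theta),\pi(\theta')\}$. The right side of Eqn 2.1 is symmetric and continuous in $s$. It equals that minimum at $s=0$ and tends to zero as $s\to\infty$. The least $s\ge0$ at which the two quantities agree is therefore a symmetric function of $\theta,\theta'$. The penalty method with this $s$ has acceptance probability $A^*$.

Give the chains the same proposal, and let them accept when $V_t<A$ and $V_t<A^*$ respectively. They disagree with probability $\big(A(\theta,\theta')-e^DA(\theta',\theta)\big)_+$. By antisymmetry, $a(-x)=e^{-x}a(x)$ and $1-e^{-x}\le x$,
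$$
A(\theta,\theta')-e^DA(\theta',\theta)=\mathbb E\big[a(\hat D)(1-e^{D-\hat D})\big]\le\mathbb E\big[a(\hat D)(\hat D-D)\big]\le a(D)\,b+v .
$$
The last step uses $|a(\hat D)-a(D)|\le|\hat D-D|$. Thus $\delta\le\langle|b|+v\rangle$, and Eqn 3.5 gives Eqn 4.1.

## 5. Examples

We return to Algorithm 1 and bound $C_m$ for the estimators discussed in [12]. The limit theorems quoted here serve only to check the hypothesis of the Theorem. The bounds hold for each pair $(\theta,\theta')$. Their integrability over pairs is a condition on the model, and is automatic if $E$ is finite or the law of $\hat D-D$ does not depend on the pair.

Let $\hat D$ be the average of iid variables $W_1,\dots,W_m$ with mean $D$, variance $\sigma^2$ and finite third moment. Theorem 1.1 of Goldstein 2010 [8] states that $C_m\le\mathbb E|W_1-D|^3/\sigma^3$. Hence, for every $m$,
$$
\tau\ge\frac{m}{\big\langle 2\,\mathbb E|W_1-D|^3/\sigma^2+\sigma^2\big\rangle}.
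$$

Next let the $W_i$ be bounded and stationary, with mean $D$, asymptotic variance $\sigma^2>0$ and strong mixing coefficients satisfying $\sum_k k\alpha(k)<\infty$. Then $\sup_mC_m<\infty$, by Theorem 3.1 and Remark 3.3 of Dedecker and Rio 2008 [6], who attribute this bounded case to Pène. This covers a bounded function of a geometrically ergodic Markov chain in equilibrium.

To treat other starts for that chain, we use the dual form of the $L^1$ distance ([8], Eqn 10),
$$
\sigma C_m=\sup_g\big|\mathbb E\,g(m(\hat D-D))-\mathbb E\,g(\sigma\sqrt m\,Z)\big|, \tag{5.1}
$$
where $g$ ranges over 1-Lipschitz functions. Put $S_k=\sum_{i=k}^m(W_i-D)$, so that $g(S_1)-g(0)=\sum_{k=1}^m[g(S_k)-g(S_{k+1})]$. The $k$th term is bounded by $w=\sup|W_k-D|$ and depends only on the chain from time $k$ onward. If the chain is within $\epsilon_k$ of equilibrium in total variation at time $k$, then $\sigma C_m$ differs from its equilibrium value by at most $2w\sum_k\epsilon_k$. This is finite by geometric ergodicity.

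Eqn 5.1 also handles the delta method, since adding to $\hat D$ a term with mean absolute value $r/m$ changes $\sigma C_m$ by at most $r$. The numerical example in [12] has $\hat D=D-1+1/\overline W$, with iid $W_i\sim\mathrm{Exp}(1)$ and $\sigma=1$. Here
$$
\hat D-D=(1-\overline W)+(1-\overline W)^2/\overline W,
$$
and the last term is nonnegative with mean $1/(m-1)$. Since $\mathbb E|W_1-1|^3=12/e-2<5/2$, Eqn 3.4 gives
$$
\delta(\theta,\theta')\le\frac5{2m}+\frac1{m-1}+\frac1{2m}\le\frac4{m-1}.
$$
By Section 3.4, $\mathbb E\,T\ge(m-1)/4$ for all $m\ge2$, whatever the target, proposal and starting state.

## 6. Discussion

Eqn 3.4 explains the rate $1/m$. The two algorithms disagree on the region between two distribution functions, and this region has height $O(m^{-1/2})$ and effective width $O(m^{-1/2})$. A uniform CLT bound controls the height, but the separation rate depends on the area. Once the area is known, the only property of the exact chain we need is that it preserves $\pi$.

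Section 4 shows that, for antisymmetric estimators, normality serves only to identify the penalty variance as $\sigma^2/m$. The naive chain is close to an exact one because unbiased antisymmetric noise disturbs detailed balance only at second order.

### Appendix A: the exponent under a uniform CLT bound

Suppose $\sup_z|R_m(z)|\le c_1m^{-1/2}$ and $\operatorname{var}\hat D\le c_2s^2$, with constants independent of $\theta,\theta'$, and that $\langle\sigma^2\rangle<\infty$. For large $m$ the variable $(\hat D-D)/s$ has a median in $[-1,1]$. Its mean is within one standard deviation of that median, so its second moment is at most some constant $c_3\ge1$. Chebyshev's inequality, applied to the tails of both distributions, gives
$$
|R_m(z)|\le\min\{c_1m^{-1/2},\ c_3/z^2\}.
$$
Integrating, $C_m\le4\sqrt{c_1c_3}\,m^{1/4}$. By the Theorem, $\tau$ is at least of order $m^{3/4}$.

To see that the exponent cannot be raised, take $\pi$ uniform on two states and always propose the other state. Then $D=0$. Let $s=m^{-1/2}$ and $d=m^{-\gamma}$ with $1/4<\gamma<1/2$. Set
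$$
\hat D=sZ+dJ,
$$
where $J$ is independent of $Z$, takes each of the values $\pm1$ with probability $s/2$, and is otherwise zero. This estimator is unbiased and has a smooth density. It satisfies $\sup_z|R_m(z)|\le m^{-1/2}$ and $m\operatorname{var}\hat D=1+m^{1/2-2\gamma}\to1$.

For $-d\le u\le-d/2$ and large $m$,
$$
G_m(u)\ge\Pr(J=-1,\,Z\le0)=\frac s4,\qquad H(u)\le\Phi\Big(-\frac d{2s}+\frac s2\Big)\le\frac s8 .
$$
The first equality in Eqn 3.4 gives $\delta\ge ds/(16e)$. The $B_t$ are iid in this example, so $\tau=1/\delta\le16e\,m^{1/2+\gamma}$. This is $o(m)$, and the exponent approaches $3/4$ as $\gamma\downarrow1/4$.

### Appendix B: general randomized algorithms

The Theorem does not need the general randomized algorithm of [12], but the symmetry behind Eqn 2.1 covers it too, in any dimension. We include this for completeness. It is a form of the involution argument of Tierney 1998 [13]; see also Andrieu et al. 2018 [2].

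Let $h$ be the Hastings ratio and $f$ a measurable involution, differentiable almost everywhere. The algorithm draws $X\sim\xi(\cdot\,;\theta,\theta')$ and accepts with probability $\min\{1,h\,\Xi(X)\}$, where
$$
\Xi(x)=\frac{\xi(f(x);\theta',\theta)\,|\det f'(x)|}{\xi(x;\theta,\theta')}.
$$
Let $\alpha_\xi$ be the mean acceptance probability, and put $\nu_{\theta,\theta'}(dx)=\pi(\theta)q(\theta,\theta')\xi(x;\theta,\theta')\,dx$. By change of variables on the set where $f$ is differentiable, $h\,\Xi$ is the density, with respect to $\nu_{\theta,\theta'}$, of the absolutely continuous part of the image measure $f_*\nu_{\theta',\theta}$. So $\pi(\theta)q(\theta,\theta')\alpha_\xi(\theta,\theta')$ is the total mass of the minimum $\nu_{\theta,\theta'}\wedge f_*\nu_{\theta',\theta}$. Applying $f_*$ preserves this mass and exchanges the roles of $\theta$ and $\theta'$, which proves detailed balance.

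The same change of variables gives $\mathbb E\,\Xi\le1$, and therefore
$$
\Pr(\Xi\ge1)\min\{1,h\}\le\alpha_\xi\le\min\{1,h\}.
$$
The upper bound is the Peskun ordering of [12], and shows that the randomized chain rejects at least as often as the standard one. If $\Pr(\Xi\ge1)\ge\epsilon$ for all $\theta,\theta'$, the two bounds give $P_\xi\ge\epsilon P$ for the randomized and standard kernels. Then $P_\xi^n\ge\epsilon^nP^n$, so irreducibility and minorization are inherited.

## References

[1] P. Alquier, N. Friel, R. Everitt and A. Boland. Noisy Monte Carlo: convergence of Markov chains with approximate transition kernels. *Statistics and Computing*, 26:29–47, 2016.

[2] C. Andrieu, A. Doucet, S. Yıldırım and N. Chopin. On the utility of Metropolis-Hastings with asymmetric acceptance ratio. arXiv:1803.09527, 2018.

[3] C. Andrieu and G. O. Roberts. The pseudo-marginal approach for efficient Monte Carlo computations. *Ann. Statist.*, 37:697–725, 2009.

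[4] L. J. Billera and P. Diaconis. A geometric interpretation of the Metropolis–Hastings algorithm. *Statist. Sci.*, 16:335–339, 2001.

[5] D. M. Ceperley and M. Dewing. The penalty method for random walks with uncertain energies. *J. Chem. Phys.*, 110:9812–9820, 1999.

[6] J. Dedecker and E. Rio. On mean central limit theorems for stationary sequences. *Ann. Inst. H. Poincaré Probab. Statist.*, 44:693–726, 2008.

[7] P. A. Ernst, W. S. Kendall, G. O. Roberts and J. S. Rosenthal. MEXIT: maximal un-coupling times for stochastic processes. *Stochastic Process. Appl.*, 129:355–380, 2019.

[8] L. Goldstein. Bounds on the constant in the mean central limit theorem. *Ann. Probab.*, 38:1672–1689, 2010.

[9] J. E. Johndrow and J. C. Mattingly. Coupling and decoupling to bound an approximating Markov chain. arXiv:1706.02040, 2017.

[10] A. Korattikara, Y. Chen and M. Welling. Austerity in MCMC land: cutting the Metropolis-Hastings budget. In *Proceedings of the 31st International Conference on Machine Learning*, 2014.

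[11] A. Yu. Mitrophanov. Sensitivity and convergence of uniformly ergodic Markov chains. *J. Appl. Probab.*, 42:1003–1014, 2005.

[12] G. K. Nicholls, C. Fox and A. Muir Watt. Coupled MCMC with a randomized acceptance probability. arXiv:1205.6857, 2012.

[13] L. Tierney. A note on Metropolis-Hastings kernels for general state spaces. *Ann. Appl. Probab.*, 8:1–9, 1998.
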